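\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\Rightarrow}
\newcommand{\Cl}[2][T]{[#2]_{#1}}
\newcommand{\dg}[2]{{}^{#1\!}/#2}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{On the length of derivations of minimal sets\\
  of graded attribute implications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study how long an Armstrong-style proof must be if it derives, from
  $m$ graded attribute implications interpreted using globalization,
  an equivalent set with the fewest formulas. Over arbitrary finite
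  residuated lattices, the worst case is $\Theta(m^2)$ even for one
  attribute. For two degrees and arbitrarily many attributes, it is
  $\Omega(m^2/\log m)$. For a fixed number $d$ of attributes and arbitrary
  finite chains of degrees, we show that the worst-case exponent is
  $2-1/d-O(d^{-5/4})$. In this case the upper bound comes from
  a minimization algorithm which, for $d \geq 2$, runs in time $m^{2-1/d}$
  up to logarithmic factors. The lower bounds are unconditional and hold
  for non-redundant inputs. They limit algorithms which obtain their output
  by inference, not arbitrary algorithms.
\end{abstract}

\section{Introduction}\label{sec:intro}
If-then rules between sets of attributes appear as functional dependencies
in databases, as attribute implications in formal concept analysis, and as
pure Horn formulas in logic, see the survey~\cite{Wild}. In each of these
areas one wants to replace a set of rules by an equivalent set with as few
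rules as possible. Maier~\cite{Maier} showed in 1980 that quadratic time
suffices for this task.

We consider the task for \emph{graded attribute implications}~\cite{BV},
i.e., for rules
\begin{align*}
  \bigl\{\dg{a_1}{y_1},\ldots,\dg{a_d}{y_d}\bigr\} \I
  \bigl\{\dg{b_1}{y_1},\ldots,\dg{b_d}{y_d}\bigr\}
\end{align*}
whose degrees come from a finite residuated lattice $\mathbf{L}$.
Throughout the paper, the rules are interpreted using globalization, so the
degrees act as thresholds: if every $y_j$ reaches $a_j$, then every $y_j$
reaches $b_j$. Vychodil~\cite{Vy:min} extended Maier's theory to this
setting. His algorithm removes redundant rules and then merges suitable
pairs of rules with provably equivalent antecedents. It takes time
$O(n^2l)$, where $n$ is the length of the input and $l = |L|$, and the
design of efficient algorithms is one of the issues left open
in~\cite{Vy:min}. Later papers~\cite{Vy:wit,Vy:comp} give further
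polynomial procedures which also compute one closure for each input rule.

In this paper, we ask how far such procedures can be improved. All of them
obtain the output by inference, so a run yields a proof of the output from
the input. We therefore study the length of the \emph{shortest} proof, in
the calculus used in~\cite{Vy:min}, which derives \emph{some} equivalent
minimal set from a given set of $m$ rules. The proof may introduce any
intermediate rules and reuse them freely. We obtain the following
worst-case bounds.
\begin{itemize}
\item[(a)]
  If $\mathbf{L}$ is arbitrary, the length is $\Theta(m^2)$, even for one
  attribute.
\item[(b)]
  If $|L| = 2$ and the number of attributes is unrestricted, the length is
  $\Omega(n^2/\log n)$. Thus, among procedures based on inference, Maier's
  algorithm is optimal up to a logarithmic factor.
\item[(c)]
  If $\mathbf{L}$ is an arbitrary finite chain and the number $d \geq 5$ of
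  attributes is fixed, the length is $O(m^{2-1/d})$ and
  $\Omega(m^{2-1/\kappa(d)})$, where $\kappa(d) = d - O(d^{3/4})$.
\item[(d)]
  If, in addition to the assumptions of (c), $l = \Theta(m^\lambda)$ with
  $1/h \leq \lambda \leq 1-1/h$ and $h = \lfloor (d-1)/2 \rfloor$, the
  length is $\Theta(ml)$.
\end{itemize}
The upper bounds in (c) and (d) are attained, up to logarithmic factors, by
the running time of a new minimization algorithm. Our main result is (c).
It concerns few attributes with many degrees, a situation which has no
classic counterpart since there are only boundedly many classic rules in
$d$ attributes. It shows that the quadratic bound can be beaten for each
$d$, and that the best saving in the exponent available by inference is
asymptotic to $1/d$.

The closest lower bound we know of is due to Allamigeon~\cite{All}, who
showed that the transitive reduction of the reachability relation of
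a directed hypergraph can have superlinear size. This does not bound the
length of proofs because one rule can express many reachable pairs. Our
overall plan, to build many long paths so that any shortcut serves only one
of them, follows the lower bound on shortcuts in digraphs by
Hesse~\cite{Hesse}. Our algorithm tabulates small subproblems in the manner
of~\cite{ADKF} and uses a known description of minimal
sets~\cite{Day,GD,Vy:wit}. We are not aware of earlier superlinear lower
bounds on derivations of minimal sets, or of earlier subquadratic
minimization of graded rules. We use no hypotheses of fine-grained
complexity, several of which have recently been refuted
(see~\cite{Fischer} and the account in~\cite{Chukhin}). On the other hand,
we claim no lower bound for algorithms whose runs do not yield proofs.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:results}
proves the lower bounds and then the upper bounds.

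\section{Preliminaries}\label{sec:prelim}
We recall what is needed from~\cite{BV,Vy:min}. A finite residuated lattice
$\mathbf{L}$ is a finite lattice $L$ with a commutative monoid operation
$\otimes$, whose unit is the greatest element, and an operation
$\rightarrow$ such that $a \otimes b \leq c$ iff $a \leq b \rightarrow c$.
Under globalization, the notions below depend only on the order of $L$. We
write a chain with $l$ elements as $\{0,1,\ldots,l-1\}$; it may carry any
residuated structure, e.g., the G\"odel or the \L ukasiewicz one.

Let $Y$ be a finite set of attributes. An $\mathbf{L}$-set is a map
$A\colon Y \to L$. The symbols $\subseteq$, $\cup$, $\cap$ are understood
pointwise, $\subset$ is strict inclusion, and $\{\dg{a}{y}\}$ maps $y$ to
$a$ and the other attributes to $0$. A \emph{formula} (a graded attribute
implication) is an expression $A \I B$ with $A,B \in L^Y$. It is
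\emph{false} in $X \in L^Y$ if $A \subseteq X$ and $B \nsubseteq X$, and
\emph{true} in $X$ otherwise. A \emph{theory} is a set $T$ of formulas, and
its \emph{length} is the number of occurrences of attributes with nonzero
degrees in $T$. A \emph{model} of $T$ is an $\mathbf{L}$-set in which all
formulas of $T$ are true. Models are closed under intersections, and
$\Cl{A}$ denotes the least model containing $A$, the \emph{closure} of $A$.
Theories are \emph{equivalent} if they have the same models. A theory is
\emph{non-redundant} if it is not equivalent to any of its proper subsets,
and \emph{minimal} if no equivalent theory has fewer formulas.

The Armstrong-style~\cite{Arm} calculus for globalization has the axioms
$A \cup B \I A$ and the rule
\begin{align*}
  \text{(Cut)}\qquad
  \text{from } A \I B \text{ and } B \cup C \I D
  \text{ infer } A \cup C \I D.
\end{align*}
A \emph{proof from $T$} is a sequence of formulas, called \emph{lines},
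each of which is an axiom, belongs to $T$, or follows from two earlier
lines by (Cut). We write $T \vdash A \I B$ if some proof from $T$ contains
$A \I B$.

\begin{theorem}[completeness, see \cite{BV}]\label{th:compl}
  $T \vdash A \I B$ iff $B \subseteq \Cl{A}$ iff $A \I B$ is true in all
  models of $T$.
  \qed
\end{theorem}

A \emph{derivation of $T'$ from $T$} is a proof from $T$ which contains
every formula of $T'$. By $\cost(T)$ we denote the least number of lines in
a derivation from $T$ of a minimal theory equivalent to $T$.

Running times refer to a random access machine which compares degrees in
constant time, and $\Ot$ hides a power of the logarithm of the input size.
When $d = |Y|$ is fixed, this power and all hidden constants may depend
on $d$. We use a standard fact on \emph{range queries}, see~\cite{GBT}: in
any fixed dimension, $m$ weighted points can be preprocessed in time
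$\Ot(m)$ so that a point of the greatest weight among those lying
coordinatewise below a query point can be found in time $\Ot(1)$.

\section{Results}\label{sec:results}
We begin with an observation which serves for building short proofs and
also shows that the choice of the calculus is immaterial.

\begin{lemma}\label{le:sim}
  Consider a proof which contains $A \I X$.
  \begin{enumerate}
  \item[\rm (i)]
    If it contains $C \I D$ with $C \subseteq X$, then three more lines
    give $A \I X \cup D$.
  \item[\rm (ii)]
    If $X' \subseteq X$, then two more lines give $A \I X'$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For (i), apply (Cut) to $C \I D$ and the axiom $D \cup X \I D \cup X$ to
  get $X \I X \cup D$, and then to $A \I X$ and $X \I X \cup D$. For (ii),
  apply (Cut) to $A \I X$ and the axiom $X \I X'$.
\end{proof}

\begin{remark}\label{rem:robust}
  Suppose that $A \I B$ is true in all models of some $r$ formulas already
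  present in a proof. The closure of $A$ under these formulas is reached by
  applying each of them at most once. Starting with the axiom $A \I A$,
  Lemma~\ref{le:sim} thus gives $A \I B$ in at most $3r+3$ more lines.
  Consequently, our lower bounds hold up to a constant factor in
  \emph{every} sound calculus whose lines are formulas in $Y$, if we count
  the inferences together with their premises. They also bound the running
  time of procedures which justify new formulas by computing closures
  through successive application of formulas, such as those
  of~\cite{Maier,Vy:min}.
\end{remark}

In order to prove lower bounds, we need to limit the reuse of lines. The
following notions are designed for this purpose.

\begin{definition}\label{def:track}
  Let $X_0 \subseteq X_1 \subseteq \cdots \subseteq X_K$ be
  $\mathbf{L}$-sets. A formula $A \I B$ \emph{skips}
  $k \in \{1,\ldots,K\}$ if $A \subseteq X_{k-1}$ and $B \nsubseteq X_k$.
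  The sequence is a \emph{track of length $K$} for $T$ if neither $X_0$ nor
  $X_K$ is a model of $T$ and no formula of $T$ skips any $k$. Tracks
  $X_0,\ldots,X_K$ and $Z_0,\ldots,Z_K$ are \emph{independent} if
  \begin{align}
    &X_0 \cap Z_K \text{ and } X_K \cap Z_K \text{ are models of } T,
    \label{eqn:ind1} \\
    &\Cl{X_{k-1} \cap Z_K} \subseteq X_k \text{ for all } k = 1,\ldots,K,
    \label{eqn:ind2}
  \end{align}
  and the same holds with the two tracks interchanged.
\end{definition}

\begin{lemma}\label{le:skip}
  Fix a track of length $K$ for $T$. If a proof from $T$ contains a formula
  which skips every $k$, then at least $K$ of its lines skip some $k$.
\end{lemma}
\begin{proof}
  Let $\varphi_k$ be the first line which skips $k$. It is not in $T$, and
  it is not an axiom because $X_{k-1} \subseteq X_k$. Hence $\varphi_k$ is
  $A \cup C \I D$, inferred from earlier lines $A \I B$ and
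  $B \cup C \I D$. We have $A \cup C \subseteq X_{k-1}$ and $A \I B$ does
  not skip $k$, so $B \cup C \subseteq X_k$. If $\varphi_k$ also skips some
  $k' > k$, then $D \nsubseteq X_{k'}$, and therefore the earlier line
  $B \cup C \I D$ skips $k'$ as well. Thus $\varphi_k$ is never the first
  line which skips $k'$, and $\varphi_1,\ldots,\varphi_K$ are pairwise
  distinct.
\end{proof}

\begin{theorem}\label{th:tracks}
  Let $T$ have $q$ pairwise independent tracks of length $K$ and let $T'$
  be equivalent to $T$. Then every derivation of $T'$ from $T$ has at least
  $(2q - |T'|) \cdot K$ lines.
\end{theorem}
\begin{proof}
  For each track $X_0,\ldots,X_K$, choose a formula of $T'$ which is false
  in $X_0$ and one which is false in $X_K$. Let $Z_0,\ldots,Z_K$ be another
  of the tracks. The antecedent of a formula chosen for the first track is
  not contained in $Z_K$, since otherwise the formula would be false in one
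  of the models~\eqref{eqn:ind1}. Hence no formula is chosen for two
  tracks. It follows that for at least $2q - |T'|$ tracks the two chosen
  formulas coincide. Such a formula skips every $k$ on its track, so
  Lemma~\ref{le:skip} provides $K$ lines which skip on this track.

  It remains to see that no line skips on two tracks. If a line $A \I B$
  skips $k$ on $X_0,\ldots,X_K$ and skips anything on $Z_0,\ldots,Z_K$,
  then $A \subseteq X_{k-1} \cap Z_K$. Theorem~\ref{th:compl}
  and~\eqref{eqn:ind2} give $B \subseteq X_k$, a contradiction.
\end{proof}

The theories we construct need long proofs even for removing a quarter of
their formulas.

\begin{definition}
  A non-redundant theory $T$ is \emph{$\theta$-hard} if it is equivalent to
  a theory with at most $\frac{3}{4}|T|$ formulas and every derivation of
  any such theory from $T$ has at least $\theta$ lines.
\end{definition}

If $T$ is $\theta$-hard, then clearly $\cost(T) \geq \theta$.

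\begin{corollary}\label{col:hard}
  Let $|U| = q$ and let a non-redundant theory $T$ consist of a theory $R$
  with $|R| \leq q/4$ and of $2q$ further formulas
  \begin{align*}
    \sigma_u\colon A_u \I B_u, \qquad \omega_u\colon C_u \I D_u
    \qquad (u \in U)
  \end{align*}
  such that $A_u \subseteq C_u \subseteq \Cl{A_u}$. If $T$ has $q$ pairwise
  independent tracks of length $K$, then $T$ is $(qK/4)$-hard.
\end{corollary}
\begin{proof}
  The theory $R \cup \{A_u \I B_u \cup D_u \,|\, u \in U\}$ is equivalent
  to $T$ and has at most $5q/4 \leq \frac{3}{4}|T|$ formulas. If
  $|T'| \leq \frac{3}{4}|T|$, then $|T'| \leq 27q/16$, and so
  $2q - |T'| \geq q/4$. Now apply Theorem~\ref{th:tracks}.
\end{proof}

Replacing $\sigma_u$ and $\omega_u$ by one formula is an instance of the
merging step of \cite[Theorem~12]{Vy:min}. Corollary~\ref{col:hard} says
that these merges must be justified essentially one by one, and that
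a different choice of the output does not help. In the first application we
are free to choose the lattice.

\begin{theorem}\label{th:lattice}
  For every $K \geq 1$, there are a finite residuated lattice and
  a $K^2$-hard theory over it with one attribute and $9K-1$ formulas.
\end{theorem}
\begin{proof}
  Let $U = \{1,\ldots,4K\}$. Let $L$ consist of the pairs $(0,j)$ for
  $0 \leq j \leq 2K$, the pairs $(u,2k)$ for $u \in U$ and
  $0 \leq k \leq K$, and two elements $e < \top$ above all the pairs. Put
  $(u,i) \leq (v,j)$ iff $i \leq j$ and $u \in \{0,v\}$. The meet of
  $(u,i)$ and $(v,j)$ is $(u,\min(i,j))$ if $u = v$ and $(0,\min(i,j))$
  otherwise, so $L$ is a lattice. Let $\top$ be the unit of $\otimes$ and
  let all products of smaller elements be $(0,0)$. This operation is
  residuated: $a \rightarrow b$ is $\top$ if $a \leq b$, it is $b$ if
  $a = \top$, and it is $e$ otherwise.

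  With one attribute, $\mathbf{L}$-sets are just elements of $L$. Let $R$
  consist of the formulas $(0,2k) \I (0,2k+1)$ for $1 \leq k < K$, and put
  \begin{align*}
    \sigma_u\colon (u,0) \I (0,1), \qquad \omega_u\colon (u,2K) \I e.
  \end{align*}
  The resulting theory $T$ is non-redundant because the antecedent of each
  formula falsifies this formula and no other. Since
  $(u,2k) \vee (0,2k+1) = (u,2k+2)$ for $k < K$, the closure of $(u,0)$
  contains $(u,2K)$. For each $u$, the elements $X_k = (u,2k)$ form a track:
  $\omega_u$ does not apply to $X_{k-1}$, and each formula which does apply
  has its consequent below $(0,2k-1)$. For the tracks of two distinct
  elements of $U$, we have $X_k \cap Z_K = (0,2k)$. The elements $(0,0)$,
  $(0,2K)$, and $(0,2k-1)$ for $1 \leq k \leq K$ are models of $T$, which
  gives~\eqref{eqn:ind1} and~\eqref{eqn:ind2}. Apply
  Corollary~\ref{col:hard}.
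\end{proof}

In the remaining constructions, $u$ is a word consisting of $h$ blocks.
A counter passes through steps $i = 1,\ldots,M$, where $M = Kh$, and step
$i$ inspects the block $\beta(i) \in \{1,\ldots,h\}$ given by
$\beta(i) \equiv i \pmod h$. Every word passes all steps, whereas the
intersection of two words is stopped within any $h$ consecutive steps. We
first carry this out for the classic implications, writing
$\mathbf{L}$-sets as ordinary sets.

\begin{theorem}\label{th:classic}
  Let $|L| = 2$. There are theories of arbitrarily large length $n$, with
  $\Theta(n)$ formulas, which are $\Omega(n^2/\log n)$-hard.
\end{theorem}
\begin{proof}
  Take an even $h \geq 8$ and put $U = \{0,1\}^h$, $q = 2^h$,
  $K = \lfloor q/(16h) \rfloor$, and $M = Kh$. We use attributes $x_{j,a}$
  for $1 \leq j \leq h$ and $a \in \{0,1\}$, attributes $y_v$ and $z_v$ for
  $v \in \{0,1\}^{h/2}$, and $c_1,\ldots,c_{M+2}$. Let $R$ consist of
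  \begin{align}
    &\{y_v\} \I \{x_{j,v_j} \,|\, 1 \leq j \leq h/2\}, \quad
    \{z_v\} \I \{x_{h/2+j,v_j} \,|\, 1 \leq j \leq h/2\},
    \label{eqn:decode} \\
    &\{c_i,x_{\beta(i),a}\} \I \{c_{i+1}\}
    \label{eqn:count}
  \end{align}
  for all $v$, $a$, and $1 \leq i \leq M$. For $u \in U$ with halves $v$
  and $w$, put
  \begin{align*}
    \sigma_u\colon \{y_v,z_w\} \I \{c_1\}, \qquad
    \omega_u\colon \{y_v,z_w,c_{M+1}\} \I \{c_{M+2}\}.
  \end{align*}
  Then $|R| = 2\sqrt{q} + 2M \leq q/4$, the resulting theory $T$ has length
  $\Theta(q)$, and $c_{M+1} \in \Cl{\{y_v,z_w\}}$. For the same $u$, put
  \begin{align*}
    X_0 &= \{y_v,z_w,x_{1,u_1},\ldots,x_{h,u_h}\}, &
    X_k &= X_0 \cup \{c_1,\ldots,c_{kh+1}\} \quad (1 \leq k \leq K).
  \end{align*}
  The only formula false in $X_0$ is $\sigma_u$, the only formula false in
  $X_K$ is $\omega_u$, and each formula of $R$ is the only one false in its
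  own antecedent. Hence $T$ is non-redundant. A formula applicable to
  $X_{k-1}$ adds at most the next counter attribute, so $X_0,\ldots,X_K$ is
  a track.

  Let $Z_0,\ldots,Z_K$ be the track of $u' \ne u$ and let
  $V = X_0 \cap Z_0$. The formulas~\eqref{eqn:decode} are true in $V$, and
  $V$ lacks $y_v$ or $z_w$. Hence $V$ and $V \cup \{c_1,\ldots,c_{M+1}\}$
  are models, which is~\eqref{eqn:ind1}. Given $k$, choose $i$ with
  $(k-1)h < i \leq kh$ such that $u$ and $u'$ differ at position
  $\beta(i)$. Then $V$ contains neither $x_{\beta(i),0}$ nor
  $x_{\beta(i),1}$, so all formulas~\eqref{eqn:count} are true in
  $V \cup \{c_1,\ldots,c_i\}$. This set is thus a model lying between
  $X_{k-1} \cap Z_K$ and $X_k$, which proves~\eqref{eqn:ind2}. By
  Corollary~\ref{col:hard}, $T$ is $(qK/4)$-hard, and
  $qK = \Theta(q^2/\log q)$.
\end{proof}

We now turn to chains and a fixed number of attributes. The counter becomes
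a single attribute. The difficulty is to store many pairwise incomparable
words in the other attributes while keeping the number of formulas per step
small. Pairs of degrees with a constant sum are easy to inspect, but they
spend two attributes on one number. Longer vectors with a constant sum
spend almost one attribute per number, but listing all of them at each step
is too expensive. We therefore require a constant sum \emph{in each digit}
and inspect the digits one after another.

Fix integers $g \geq 2$ (the width of a block), $p \geq 1$ (the number of
digits), and $h \geq 2$ (the number of blocks). Let $b \geq 2$ and
$K \geq 1$, and put $N = b^p$ and $M = Kh$. Partition $\{0,\ldots,b-1\}^g$
according to the sum of the entries and let $H$ be a largest class. Then
\begin{align}
  b^{g-1}/g \leq |H| \leq b^{g-1},
  \label{eqn:H}
\end{align}
the vectors in $H$ are pairwise incomparable, and $H$ does not contain the
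zero vector. Every $v \in \{0,\ldots,N-1\}^g$ has a unique expansion
$v = \sum_{r=1}^{p} b^{p-r}v^{(r)}$ with $v^{(r)} \in \{0,\ldots,b-1\}^g$.
Taking remainders coordinatewise, we have
\begin{align}
  v \bmod b^{p-r+1} = b^{p-r}v^{(r)} + (v \bmod b^{p-r}).
  \label{eqn:digits}
\end{align}
Call $v$ \emph{admissible} if $v^{(r)} \in H$ for all $r$, and let $U$ be
the set of all $h$-tuples of admissible vectors. Thus $q = |U| = |H|^{ph}$.

We use $g(h+p-1)+1$ attributes: $x_{\beta,j}$ for $1 \leq \beta \leq h$ and
$z_{r,j}$ for $1 \leq r < p$, where $1 \leq j \leq g$, and the counter $c$.
The chain has $l = (M+1)N$ elements if $p > 1$ and $l = \max(N,M+3)$
elements if $p = 1$. We regard $u \in U$ as the $\mathbf{L}$-set which maps
$x_{\beta,j}$ to the $j$th entry of the $\beta$th block of $u$ and the
other attributes to $0$. All $u \in U$ have the same sum of degrees, so
they are pairwise incomparable.

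For $1 \leq i \leq M$ and $v \in \{0,\ldots,N-1\}^g$, put
\begin{align*}
  \langle v \rangle_{i,0} &=
  \bigl\{\dg{i}{c},\dg{v_1}{x_{\beta(i),1}},\ldots,
  \dg{v_g}{x_{\beta(i),g}}\bigr\}, \\
  \langle v \rangle_{i,r} &=
  \bigl\{\dg{i}{c},\dg{iN+v_1}{z_{r,1}},\ldots,
  \dg{iN+v_g}{z_{r,g}}\bigr\} \qquad (1 \leq r < p).
\end{align*}
The offset $iN$ allows all steps to share the attributes $z_{r,j}$. Let
$e_j$ be the $j$th unit vector. The \emph{formulas of step $i$} are
\begin{align}
  \langle b^{p-r}t + ae_j \rangle_{i,r-1} &\I
  \bigl\{\dg{iN+a}{z_{r,j}}\bigr\},
  \label{eqn:strip} \\
  \langle t \rangle_{i,p-1} &\I \bigl\{\dg{i+1}{c}\bigr\},
  \label{eqn:pass}
\end{align}
for all $t \in H$, $1 \leq r < p$, $1 \leq j \leq g$, and
$0 \leq a < b^{p-r}$. We say that~\eqref{eqn:strip} has \emph{level} $r$
and~\eqref{eqn:pass} has level $p$. Let $R_0$ consist of the formulas of
all $M$ steps and let $R$ be a non-redundant subset of $R_0$ equivalent to
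$R_0$. By~\eqref{eqn:H},
\begin{align}
  |R| \leq gp \cdot M \cdot b^{g+p-2}.
  \label{eqn:R}
\end{align}
Finally, let $T$ consist of $R$ and the formulas
\begin{align*}
  \sigma_u\colon u \I \bigl\{\dg{1}{c}\bigr\}, \qquad
  \omega_u\colon u \cup \bigl\{\dg{M+1}{c}\bigr\} \I
  \bigl\{\dg{M+2}{c}\bigr\} \qquad (u \in U).
\end{align*}

\begin{example}
  Let $g = 3$, $b = p = 2$, and $H = \{(1,0,0),(0,1,0),(0,0,1)\}$. The
  block $(2,1,0)$ has the digit vectors $(1,0,0)$ and $(0,1,0)$. The
  formulas~\eqref{eqn:strip} recognize the first of them and copy the
  remainder $(0,1,0)$ to $z_{1,1},z_{1,2},z_{1,3}$, after
  which~\eqref{eqn:pass} advances the counter. The block $(2,0,1)$ passes
  in the same way. Their intersection $(2,0,0)$ leaves the remainder
  $(0,0,0)$, and the counter stops. Each formula~\eqref{eqn:strip} copies
  only one coordinate of the remainder. This is why, in general,
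  $O(b^{g+p-2})$ formulas suffice for $\Theta(b^{(g-1)p})$ admissible
  blocks.
\end{example}

For an $\mathbf{L}$-set $V$ which vanishes outside the attributes
$x_{\beta,j}$ and for $1 \leq i \leq M+1$, let $W(V,i)$ result from $V$ by
setting $c$ to $i$ and every $z_{r,j}$ to $iN-1$. Observe that for each
formula $A \I B$ of step $i$,
\begin{align}
  A(c) = i \quad \text{and} \quad B \subseteq W(V,i+1).
  \label{eqn:step}
\end{align}

\begin{lemma}\label{le:test}
  For the theory $T$ just constructed and each $u \in U$, the following
  hold.
  \begin{enumerate}
  \item[\rm (i)]
    $\Cl{u}(c) \geq M+1$.
  \item[\rm (ii)]
    If $V \subset u$, then $V$ and $W(V,M+1)$ are models of $T$, and there
    is $\beta$ such that $\Cl{W(V,i)} \subseteq W(V,i+1)$ for all steps $i$
    with $\beta(i) = \beta$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For (i), $\sigma_u$ gives $\Cl{u}(c) \geq 1$. Assume $\Cl{u}(c) \geq i$
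  with $1 \leq i \leq M$, and let $v$ be the $\beta(i)$th block of $u$. We
  claim that $\Cl{u}$ contains $\langle v \bmod b^{p-r} \rangle_{i,r}$ for
  $0 \leq r < p$. This is clear for $r = 0$. To get from $r-1$ to $r$,
  use~\eqref{eqn:digits} and apply~\eqref{eqn:strip} for each $j$ with
  $t = v^{(r)}$ and $a = v_j \bmod b^{p-r}$. For $r = p-1$ we obtain
  $\langle v^{(p)} \rangle_{i,p-1}$, and~\eqref{eqn:pass} gives
  $\Cl{u}(c) \geq i+1$.

  For (ii), note that $V$ contains no element of $U$. So no formula
  $\sigma_{u'}$ or $\omega_{u'}$ applies to an $\mathbf{L}$-set which
  agrees with $V$ on all $x_{\beta,j}$. Together with~\eqref{eqn:step},
  this shows that $V$ and $W(V,M+1)$ are models.

  Choose $\beta$ such that the $\beta$th block $v$ of $V$ differs from the
  $\beta$th block $w$ of $u$, and let $s$ be the least index with
  $v^{(s)} \ne w^{(s)}$. Then $v^{(r)} \in H$ for $r < s$. As $v \leq w$
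  and the preceding digits agree, we have $v^{(s)} \leq w^{(s)}$. Hence the
  sum of the entries of $v^{(s)}$ is smaller than the common sum in $H$,
  and no $t \in H$ satisfies $t \leq v^{(s)}$. Given a step $i$ with
  $\beta(i) = \beta$, put
  \begin{align*}
    W' = W(V,i) \cup
    \textstyle\bigcup_{0 \leq r < s} \langle v \bmod b^{p-r} \rangle_{i,r}.
  \end{align*}
  Since $W(V,i) \subseteq W' \subseteq W(V,i+1)$, it suffices to show that
  $W'$ is a model. By~\eqref{eqn:step}, the formulas of all steps other
  than $i$ are true in $W'$. Consider a formula of step $i$ and level $r$.
  If $r > s$, its antecedent requires $z_{r-1,1}$ to degree at least $iN$
  while $W'(z_{r-1,1}) = iN-1$, so the formula is true in $W'$. Let
  $r \leq s$ and suppose that the antecedent is contained in $W'$. With
  $a = 0$ in the case $r = p$, we get from~\eqref{eqn:digits} that
  \begin{align*}
    b^{p-r}t + ae_j \leq b^{p-r}v^{(r)} + (v \bmod b^{p-r}).
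  \end{align*}
  This implies $t \leq v^{(r)}$, which excludes $r = s$. Thus
  $r < s \leq p$, the formula is of the form~\eqref{eqn:strip}, and
  $t = v^{(r)}$ because both vectors are in $H$. Therefore
  $a \leq v_j \bmod b^{p-r}$ and the consequent is contained in $W'$.
\end{proof}

For $d \geq 5$, we define
\begin{align*}
  \kappa(d) = \max\Bigl\{\frac{(g-1)ph}{g+p-2} \,\Bigm|\,
  g \geq 2,\ p \geq 1,\ h \geq 2,\ g(h+p-1)+1 \leq d\Bigr\}.
\end{align*}
We can now state the main lower bound.

\begin{theorem}\label{th:lower}
  Fix $d \geq 5$ and consider theories with $d$ attributes over finite
  chains.
  \begin{enumerate}
  \item[\rm (i)]
    There are theories with an arbitrarily large number $m$ of formulas
    which are $\Omega(m^{2-1/\kappa(d)})$-hard. Here
    $\kappa(d) \geq \lfloor (d-1)/2 \rfloor$ and
    $\kappa(d) \geq d - O(d^{3/4})$.
  \item[\rm (ii)]
    Let $h = \lfloor (d-1)/2 \rfloor$ and $1/h \leq \lambda \leq 1-1/h$.
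    There are theories with an arbitrarily large number $m$ of formulas,
    over chains with $l = \Theta(m^\lambda)$ elements, which are
    $\Omega(ml)$-hard.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Consider the theory $T$ above. If it has fewer than $d$ attributes, add
  unused ones and let all $\mathbf{L}$-sets of the construction vanish on
  them. For $u \in U$, put $X_0 = u$ and $X_k = W(u,kh+1)$ for
  $1 \leq k \leq K$.

  The only formula of $T$ false in $X_0$ is $\sigma_u$, and the only one
  false in $X_K$ is $\omega_u$. Next, let $A \I B \in R$. It is false in
  $\Cl[R \setminus \{A \I B\}]{A}$ since $R$ is non-redundant. This closure
  vanishes on all blocks but one, because $A$ does and no consequent
  involves any $x_{\beta,j}$. As $h \geq 2$ and admissible vectors are
  nonzero, the closure contains no element of $U$, and so it is a model of
  $T \setminus \{A \I B\}$. Hence $T$ is non-redundant.

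  No formula of $R$ skips any $k$ by~\eqref{eqn:step}, the consequents of
  the formulas $\sigma_{u'}$ are contained in $X_1$, and no $\omega_{u'}$
  applies to $X_{K-1}$. Thus $X_0,\ldots,X_K$ is a track. Let
  $Z_0,\ldots,Z_K$ be the track of $u' \ne u$ and put
  $V = u \cap u' \subset u$. Then $X_0 \cap Z_K = V$ and
  $X_K \cap Z_K = W(V,M+1)$, so Lemma~\ref{le:test}\,(ii)
  gives~\eqref{eqn:ind1}. Given $k$, take $\beta$ from the same lemma and
  $i$ with $(k-1)h < i \leq kh$ and $\beta(i) = \beta$. Then
  \begin{align*}
    \Cl{X_{k-1} \cap Z_K} \subseteq \Cl{W(V,i)} \subseteq W(V,i+1)
    \subseteq X_k,
  \end{align*}
  which is~\eqref{eqn:ind2}. By Lemma~\ref{le:test}\,(i), \eqref{eqn:R},
  and Corollary~\ref{col:hard}, $T$ is $(qK/4)$-hard and has
  $m = \Theta(q)$ formulas, provided that
  \begin{align}
    gph \cdot K \cdot b^{g+p-2} \leq q/4.
    \label{eqn:budget}
  \end{align}

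  For (i), fix $g,p,h$ which attain $\kappa(d)$ and let $b$ grow.
  By~\eqref{eqn:H}, $q = \Theta(b^{(g-1)ph})$, i.e.,
  $b^{g+p-2} = \Theta(q^{1/\kappa(d)})$. The choice $g = 2$, $p = 1$ shows
  that $\kappa(d) \geq \lfloor (d-1)/2 \rfloor \geq 2$. Hence the greatest
  $K$ satisfying~\eqref{eqn:budget} is $\Theta(q^{1-1/\kappa(d)})$, which
  gives the stated hardness. To estimate $\kappa(d)$ for $d \geq 16$, take
  \begin{align*}
    g = \lfloor d^{1/4} \rfloor, \qquad p = g^2, \qquad
    h = \lfloor (d-1)/g \rfloor - p + 1.
  \end{align*}
  Then $g(h+p-1)+1 \leq d$ and $gh \geq d - g^3 \geq d(1-1/g)$, so in
  particular $h \geq 2$. Therefore
  \begin{align*}
    \kappa(d) \geq gh \cdot \frac{g-1}{g} \cdot \frac{g^2}{g^2+g-2}
    \geq d\Bigl(1-\frac{1}{g}\Bigr)^{3} = d - O(d^{3/4}).
  \end{align*}

  For (ii), take $g = 2$ and $p = 1$, so that $|H| = b$ and $q = b^h$, and
  put $K = \lfloor q^\lambda/(8h) \rfloor$. Since $\lambda \leq 1-1/h$,
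  \eqref{eqn:budget} holds. Since $\lambda \geq 1/h$, we have
  $l = \max(b,Kh+3) = \Theta(q^\lambda)$. Thus $qK = \Theta(ml)$.
\end{proof}

In the rest of the section we prove the upper bounds. We first reduce
minimization to computing two batches of closures. The next assertion is
a variant of the known description of minimal theories by quasi-closed
sets~\cite{Day,GD,Vy:wit,Wild}. We include its proof because we need this
particular form.

Let $T = \{A_i \I B_i \,|\, 1 \leq i \leq m\}$ be a theory over any finite
$\mathbf{L}$, and let $w\colon L^Y \to \mathbb{Z}$ satisfy $w(X) < w(X')$
whenever $X \subset X'$. Put
\begin{align*}
  C_i = \Cl{A_i}, \qquad
  S_i = \{A_j \I C_j \,|\, w(C_j) < w(C_i)\}, \qquad
  P_i = \Cl[S_i]{A_i}.
\end{align*}
Note that models of $T$ are models of $S_i$, and so $P_i \subseteq C_i$.
For each $C$, consider the family
$\{P_i \,|\, C_i = C \text{ and } P_i \ne C\}$. For each of its minimal
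members $P$ with respect to inclusion, select one index $i$ with $C_i = C$
and $P_i = P$. Let $J$ be the set of all selected indices.

\begin{theorem}\label{th:select}
  The theory $T' = \{A_i \I C_i \,|\, i \in J\}$ is minimal and equivalent
  to $T$. In particular, $\cost(T) = O(m^2)$ for all $\mathbf{L}$ and $Y$.
\end{theorem}
\begin{proof}
  All formulas of $T'$ are provable from $T$. Conversely, we show
  $T' \vdash A_i \I C_i$ by induction on $w(C_i)$. By the induction
  hypothesis, $T'$ proves the formulas of $S_i$, so
  $P_i \subseteq \Cl[T']{A_i}$. Either $P_i = C_i$, or there is $j \in J$
  with $C_j = C_i$ and $A_j \subseteq P_j \subseteq P_i$. In both cases
  $C_i \subseteq \Cl[T']{A_i}$. Thus $T'$ is equivalent to $T$.

  For minimality we use the following fact: a model $X \subseteq C_i$ of
  $S_i$ which contains no $A_k$ with $C_k = C_i$ is a model of $T$. Indeed,
  if $A_k \subseteq X$, then $C_k \subset C_i$, so $A_k \I C_k \in S_i$ and
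  $B_k \subseteq X$.

  Let $T''$ be equivalent to $T$ and let $i \in J$. Since
  $A_i \subseteq P_i \subset C_i$, some $E \I F \in T''$ is false in $P_i$.
  It is then false in $P_i \cap \Cl{E}$, which is a model of $S_i$. By the
  fact, this intersection contains some $A_k$ with $C_k = C_i$. Hence
  $C_i \subseteq \Cl{E}$, and $E \subseteq C_i$ gives $\Cl{E} = C_i$.
  Suppose that $E \I F$ is also false in $P_j$ for another $j \in J$. Then
  $C_j = \Cl{E} = C_i$, so $S_j = S_i$ and the sets $P_i$ and $P_j$ are
  incomparable. The formula is false in $P_i \cap P_j$, which is a model of
  $S_i$ and therefore contains some $A_k$ with $C_k = C_i$. We get
  $P_k \subseteq P_i \cap P_j \subset P_i$, contrary to the choice of $i$.
  Hence $|T''| \geq |J|$.

  The bound on $\cost(T)$ follows by applying Remark~\ref{rem:robust} to
  each formula of $T'$.
\end{proof}

The theories $S_i$ are nested, so it suffices to compute closures with
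respect to initial segments of one list of formulas. Call a formula
\emph{simple} if it has the form $A \I \{\dg{a}{y}\}$. For a list $\Phi$ of
formulas, let $\Phi_k$ consist of its first $k$ members.

\begin{lemma}\label{le:batch}
  Fix $d = |Y| \geq 2$ and let $\mathbf{L}$ be a chain with $l$ elements.
  Given a list $\Phi$ of $m$ simple formulas and at most $m$ pairs $(Q,k)$
  with $Q \in L^Y$, put $\mu = m \cdot \min(l,m^{1-1/d})$. In time
  $\Ot(\mu)$, one can compute all the closures $\Cl[\Phi_k]{Q}$ and a proof
  from $\Phi$ with $O(\mu)$ lines which contains all the formulas
  $Q \I \Cl[\Phi_k]{Q}$.
\end{lemma}
\begin{proof}
  Consider the operator
  \begin{align*}
    F_k(X) = X \cup \textstyle\bigcup
    \{B \,|\, A \I B \in \Phi_k \text{ and } A \subseteq X\}.
  \end{align*}
  For each attribute $y$, represent every formula $A \I \{\dg{a}{y}\}$ of
  $\Phi$ by a point of weight $a$ whose $d+1$ coordinates are the degrees
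  in $A$ and the position in the list. Then $d$ range queries evaluate
  $F_k(X)$ in time $\Ot(1)$ and identify at most $d$ formulas responsible
  for the result. By Lemma~\ref{le:sim}, an evaluation is recorded by
  $O(1)$ lines. Iterating $F_k$ gives a closure after at most $dl$
  evaluations. This settles the case $l \leq m^{1-1/d}$.

  In the other case, put $s = \lceil m^{1/d} \rceil$. For each attribute
  $y$, sort the $2m$ degrees of $y$ in the antecedents and consequents of
  $\Phi$, with repetitions, and call them \emph{entries}. \emph{Mark} the
  degree $0$ and the degrees at positions $s,2s,3s,\ldots$ The marked
  degrees cut $L$ into $O(m/s)$ intervals, the \emph{slabs} of $y$. Each
  slab consists of a marked least element, its \emph{base}, and of unmarked
  \emph{inner} degrees. Fewer than $s$ entries are inner degrees of any one
  slab.

  A formula $A \I \{\dg{a}{y}\}$ is \emph{local} to a slab of $y$ if $a$ is
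  an inner degree of this slab. A slab of $y$ and a slab of $z \ne y$ are
  \emph{adjacent} if, for some formula local to the first one, the degree
  of $z$ in its antecedent is an inner degree of the second one, or vice
  versa. Fewer than $s$ formulas are local to a slab and fewer than $s$
  antecedents have an inner degree in it. Hence each slab is adjacent to at
  most $ds$ slabs.

  To process $(Q,k)$, we start with $X = Q$ and repeat the following phase.
  \begin{enumerate}
  \item
    Let $\Delta$ be the set of attributes $y$ for which $X(y)$ is marked.
    Split $\Delta$ into connected components according to the adjacency of
    the slabs containing the degrees $X(y)$. For a component $\Gamma$, let
    $\Phi^\Gamma$ be the sublist of formulas local to its slabs. Put
    $X^\Gamma(y) = X(y)$ for $y \in \Gamma$. For $z \notin \Gamma$, let
    $X^\Gamma(z)$ be the greatest degree $A(z) \leq X(z)$ with $A$ an
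    antecedent in $\Phi^\Gamma$, or $0$ if there is none.
  \item
    Compute
    $X' = X \cup \bigcup_\Gamma \Cl[\Phi^\Gamma \cap \Phi_k]{X^\Gamma}$ and
    $X'' = F_k(X')$. If $X'' = X'$, return $X'$.
  \item
    Otherwise, for each $y$, replace $X(y)$ by the base of the slab
    containing $X''(y)$ if this base is at least $X(y)$, and by $X''(y)$ if
    it is not.
  \end{enumerate}
  The new $X$ lies between the old $X$ and $X''$. Hence
  $Q \subseteq X \subseteq \Cl[\Phi_k]{Q}$ holds throughout, and a returned
  value is the required closure.

  We claim that every $A \I \{\dg{a}{y}\}$ in $\Phi^\Gamma \cap \Phi_k$ is
  true in $X'$. Write $Z = \Cl[\Phi^\Gamma \cap \Phi_k]{X^\Gamma}$. The
  passage from $X$ to $X'$ changes only attributes in $\Delta$ and keeps
  them in their slabs, and $X'$ agrees with $Z$ on $\Gamma$. Suppose that
  $A \subseteq X'$ and let $z \notin \Gamma$. If $A(z) > X(z)$, then
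  $z \in \Delta$ and $A(z)$ is an inner degree of the slab containing
  $X(z)$. This slab is then adjacent to the slab containing $X(y)$, which
  contradicts $z \notin \Gamma$. So $A(z) \leq X(z)$, and hence
  $A(z) \leq X^\Gamma(z)$. Altogether $A \subseteq Z$, and
  $a \leq Z(y) = X'(y)$ as claimed.

  In a phase which does not return, some formula $A \I \{\dg{a}{y}\}$ of
  $\Phi_k$ is false in $X'$. If $y \in \Delta$, the claim shows that $a$
  lies in a higher slab than $X(y)$, and so $X(y)$ moves to a higher slab.
  If $y \notin \Delta$, then $X(y)$ moves to a higher slab or to a greater
  inner entry of its present slab. The latter happens fewer than $s$ times
  for each $y$, because $X(y)$ becomes marked on leaving its first slab and
  then stays marked. Thus a pair $(Q,k)$ needs $O(m/s+s) = O(m/s)$ phases.

  The closures in step 2 are taken from a table shared by all pairs
  $(Q,k)$. The table is a balanced search tree with keys
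  $(\Gamma,X^\Gamma)$; note that a key determines $\Phi^\Gamma$. When a key
  occurs for the first time, we compute the closures of $X^\Gamma$ under
  all initial segments of $\Phi^\Gamma$. We obtain each from the preceding
  one by iterating the operator from the first paragraph, built for the
  list $\Phi^\Gamma$. Every evaluation either finishes one of the $O(s)$
  segments or raises an attribute of $\Gamma$ to an inner entry of its
  slab. A key therefore takes time $\Ot(s)$, and $O(s)$ lines prove
  $X^\Gamma \I Z$ for all the stored closures $Z$.

  We count the keys with $|\Gamma| = \gamma$. Their slabs form a connected
  set of $\gamma$ vertices in a graph with $O(m/s)$ vertices and degrees at
  most $ds$, so they can be chosen in $O((m/s) \cdot s^{\gamma-1})$ ways.
  The slabs determine $X^\Gamma$ on $\Gamma$ and leave at most $ds+1$
  possibilities for each of the other $d-\gamma$ attributes. Hence there
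  are $O(ms^{d-2})$ keys in total.

  Apart from filling the table, a phase consists of $O(1)$ range queries
  and binary searches. The sorted lists needed for these searches (the
  neighbors of each slab and the degrees in its local formulas) are
  prepared in time $\Ot(m)$. By Lemma~\ref{le:sim}, a phase updates the
  line $Q \I X$ using $O(1)$ lines. The number of lines, and up to
  logarithmic factors the time, is thus
  $O(ms^{d-1} + m^2/s) = O(m^{2-1/d})$.
\end{proof}

\begin{theorem}\label{th:alg}
  Fix $d \geq 2$. Given a theory $T$ with $m$ formulas and $d$ attributes
  over a chain with $l$ elements, one can compute an equivalent minimal
  theory in time $\Ot(m \cdot \min(l,m^{1-1/d}))$, together with its
  derivation from $T$ which has $O(m \cdot \min(l,m^{1-1/d}))$ lines.
\end{theorem}
\begin{proof}
  Split each formula of $T$ into $d$ simple formulas. This preserves the
  models and takes $O(m)$ lines by Lemma~\ref{le:sim}\,(ii).
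  Lemma~\ref{le:batch} then gives all $C_i$ and a proof of all formulas
  $A_i \I C_i$. Let $w(X) = \sum_{y \in Y}X(y)$, sort these formulas by
  $w(C_i)$, and split them into simple formulas in this order. Each $S_i$
  is equivalent to an initial segment of the resulting list, so a second
  application of Lemma~\ref{le:batch} gives all $P_i$.

  Discard the indices with $P_i = C_i$, group the others by $C_i$, and
  remove repetitions of $P_i$ in each group by sorting. A set $P_i$ is
  minimal in its group iff no member of the group contained in $P_i$ has
  a smaller value of $w$. This is decided by one range query with weights
  $-w$. Thus $J$ is found in additional time $\Ot(m)$. By
  Theorem~\ref{th:select}, the formulas $A_i \I C_i$ with $i \in J$ form an
  equivalent minimal theory, and our proof already contains them.
\end{proof}

Theorems~\ref{th:lattice} and~\ref{th:select} give statement (a) of the
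introduction, Theorem~\ref{th:classic} gives (b), and
Theorems~\ref{th:lower} and~\ref{th:alg} give (c) and (d). In terms of
exponents, (c) reads as follows.

\begin{corollary}\label{col:exp}
  Let $\eta(d)$ be the infimum of all $\eta$ such that
  $\cost(T) = O(|T|^\eta)$ for theories with $d$ attributes, uniformly over
  all finite chains. For $d \geq 5$,
  \begin{align*}
    2 - \frac{1}{\kappa(d)} \leq \eta(d) \leq 2 - \frac{1}{d}.
  \end{align*}
  In particular, $\eta(5) \geq 3/2$, and
  $\eta(d) = 2 - 1/d - O(d^{-5/4})$ as $d \to \infty$.
  \qed
\end{corollary}

\begin{remark}
  For fixed $d$, the length $n$ of a theory is $\Theta(m)$. Over chains,
  Theorem~\ref{th:alg} thus replaces the bound $O(n^2l)$ of~\cite{Vy:min}
  by $\Ot(\min(nl,n^{2-1/d}))$. For derivations, both restrictions are
  needed to get an exponent below $2$. By Theorem~\ref{th:lattice},
  linearity of $\mathbf{L}$ cannot simply be dropped, and by
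  Theorem~\ref{th:classic}, neither can the bound on the number of
  attributes.
\end{remark}

\subsubsection*{Conclusion}
We bounded the amount of inference needed to minimize a set of graded
attribute implications under globalization. It is quadratic in general and
almost quadratic for the classic implications. For $d$ attributes over
finite chains, the exponent is $2-(1+o(1))/d$ as $d$ grows, and our
algorithm achieves this saving. Several questions remain open: the exact
value of $\eta(d)$, including whether $\eta(d) > 1$ for some $d \leq 4$;
the logarithmic gap in the two-valued case; the situation for other hedges;
and whether algorithms which do not yield proofs can be substantially
faster.

\end{document}
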